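# Asymmetric neural networks with maximal basins for random cues and no spurious attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the storage of $\alpha N$ random patterns in a fully connected network of $N$ binary neurons whose synaptic matrix has a prescribed degree of asymmetry $\eta$. The dynamics is synchronous and noiseless, with no self-couplings, thresholds or hidden units. For every $-1<\eta<1$ and $\alpha<1/2$, we prove that with high probability this problem has a solution with two properties. First, each of the $2^N$ states reaches a pattern or its negative within 22 steps. Second, a randomly corrupted pattern is restored in 8 steps, with probability tending to one, whenever its overlap lies between $N^{-1/25}$ and a constant smaller than one. The first property is impossible at $\eta=\pm1$. The second is compatible with a margin $\kappa>0$ at all loads below $\alpha_*-4\alpha_*^2$, where $\alpha_*=(1+\eta)/(2\kappa^2)$, provided that $\alpha_*\le\frac12\min(1,1-\eta)$. Since no solution exists above $\alpha_*$, the retrieval and satisfiability capacities agree to first order in $\alpha_*$. The solutions are specially constructed and use weights of exponentially different sizes.

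## 1 Introduction

A recurrent network works as an associative memory when the stored patterns are fixed points, when they attract corrupted versions of themselves, and when few trajectories end elsewhere. Hopfield's model [1] meets these demands only in part. Its basins shrink as the load grows, retrieval collapses near $0.138$ patterns per neuron, and spurious attractors abound [2]. An early reason to study asymmetric synapses was the hope that they would remove the spurious attractors [3, 4]. Random asymmetric dilution, however, leaves exponentially many of them [5].

Gardner [6] proposed to study all synaptic matrices at once, regardless of the learning rule. Gardner, Gutfreund and Yekutieli (GGY) [7] added a constraint on the asymmetry $\eta$. For diluted networks, their replica analysis of this constraint satisfaction problem (CSP) found that solutions with margin $\kappa$ disappear on the line

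$$\eta=-1+2\kappa^2\alpha .\tag{1}$$

Aguirre-López, Pastore and Franz [8] traced this transition to the anti-correlation of reciprocal synapses. They also stressed that the capacity of the CSP is only an upper bound on the load at which memories can be retrieved. Two questions thus lie beyond the static theory.

1. How much capacity must be given up to obtain large basins? Studies of fully connected networks relate the basins to the margin and the asymmetry, and find that retrieval needs a finite initial overlap [9, 10]. Retrieval from small overlaps at extensive load is known for extremely diluted networks [11]. For the Hebb rule, rigorous results on exact retrieval require $O(N/\log N)$ patterns [12, 13].
2. Can asymmetry remove every spurious attractor, limit cycles included, and how much of it is needed? Good decoders can be built with hidden units [14], or for structured families of states [15, 16]. In the GGY problem, however, each neuron must hold an independent random bit in each memory.

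We show that every $|\eta|<1$ allows global convergence together with retrieval from random cues of vanishing overlap, for $\alpha<1/2$ and zero margin. At positive margin, such retrieval remains possible up to the line (1), to first order in the load.

The idea is to place a small digital circuit inside the network. Its wires are populations of $o(N)$ neurons. In a memory these populations are disordered and their output is negligible, but when they become coherent they dominate the fields. Several ingredients are classical: the pseudo-inverse rule [17], weights orthogonal to the patterns [18], computation with bundles of neurons [19], group testing [20], and one cell per pattern as an index [14].

Section 2 defines the problem and states the results. Section 3 constructs the network, Section 4 analyzes its dynamics, and Section 5 discusses the limits of the results. The technical estimates are in Appendices A–D.

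## 2 CSP and retrieval for networks with definite asymmetry

A state $\sigma\in\{\pm1\}^N$ evolves by

$$\sigma_i(t+1)=\operatorname{sgn}\sum_j J_{ij}\sigma_j(t).\tag{2}$$

A neuron with zero field may take either value, and statements about trajectories are required to hold for all such choices.

The patterns $\xi^1,\dots,\xi^P$, with $P=\lfloor\alpha N\rfloor$ and $\alpha>0$, are independent and uniform on $\{\pm1\}^N$. A *memory* is one of the states $\pm\xi^\mu$. After dividing the weights of [7, 8] by $\sqrt{N-1}$, the fully connected CSP reads

$$J_{ii}=0,\qquad \sum_jJ_{ij}^2=1,\qquad \sum_jJ_{ij}J_{ji}=\eta\qquad\text{for all } i,\tag{3}$$

$$\xi_i^\mu\,(J\xi^\mu)_i>\kappa\qquad\text{for all } i,\mu .\tag{4}$$

A *cue* of overlap $m$ for $\xi^\mu$ is obtained by flipping each coordinate independently with probability $(1-m)/2$. Fix any $m_0\in(0,1)$. We say that $J$ has *maximal basins* if, for every $\mu$ and every $m\in[N^{-1/25},m_0]$, such a cue leads to $\sigma(8)=\xi^\mu$ with probability at least $1-N^{-1/2000}$. The tolerated error rate thus tends to $1/2$.

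Our hypothesis on $\kappa\ge0$, $\eta$ and $\alpha$ is that, for some even $\ell\ge2$,

$$\alpha<\frac1\ell,\qquad -1+\Big(2-\frac1\ell\Big)s<\eta<1-\frac s\ell,\qquad\text{where } s=\frac{\kappa^2\alpha}{1-\alpha-1/\ell}.\tag{5}$$

For $\kappa=0$ this means $\alpha<1/2$ and $|\eta|<1$. All parameters are fixed as $N\to\infty$.

**Theorem 1.** *Assume (5). With probability tending to one, there is a solution of (3) and (4) with maximal basins.*

**Theorem 2.** *Assume (5). With probability tending to one, there is a solution of (3) with maximal basins such that $\sigma(22)$ is a memory for every initial state. It satisfies (4) except at $O(N^{3/5})$ neurons, where it satisfies (4) with $\kappa=0$.*

Let $\alpha_{\rm SAT}$ be the supremum of the loads at which (3)–(4) is solvable with probability tending to one. Define $\alpha_{\rm ret}$ in the same way, asking also for maximal basins.

**Corollary 3.**

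*(a) Let $\kappa=0$ and $\alpha<1/2$. For $|\eta|<1$, a solution whose trajectories all reach a memory exists with probability tending to one. For $\eta=\pm1$ none exists.*

*(b) Let $\kappa>0$, $|\eta|<1$ and $\alpha_*=(1+\eta)/(2\kappa^2)\le\frac12\min(1,1-\eta)$. Then*

$$\alpha_*-4\alpha_*^2\le\alpha_{\rm ret}\le\alpha_{\rm SAT}\le\alpha_* .$$

*Proof.* (a) Existence is Theorem 2. If $\eta=-1$, then $J$ is antisymmetric and $\xi^\mu\cdot J\xi^\mu=0$, contradicting (4). If $\eta=1$, then $J$ is symmetric, and a minimizer of $\sigma\cdot J\sigma$ satisfies $\sigma_i(J\sigma)_i\le0$ for all $i$. The trajectory $\sigma,-\sigma,\sigma,\dots$ contains no memory.

(b) Let $\mathsf H$ be the matrix $\sum_\mu\xi^\mu\xi^{\mu T}$ with its diagonal removed. By Chebyshev's inequality, $\|\mathsf H\|_F^2=(1+o(1))N^2P$ with probability tending to one. Summing (4) and using (3) gives

$$\kappa NP\le\big\langle\tfrac12(J+J^T),\mathsf H\big\rangle\le\sqrt{N(1+\eta)/2}\;\|\mathsf H\|_F ,$$

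so $\alpha\le\alpha_*$.

For the lower bound, let $\ell$ be the largest even integer not exceeding $1/\alpha_*$, so that $\alpha_*\le1/\ell\le2\alpha_*$. If $\alpha<\alpha_*-4\alpha_*^2$, then $\alpha<(1-2/\ell)\alpha_*$. Hence $s<(1+\eta)/2$ and $s/\ell<2\alpha_*\le1-\eta$. Thus (5) holds and Theorem 1 applies. ∎

## 3 Construction of the network

We construct two versions of one network, I for Theorem 1 and II for Theorem 2. Choose $\theta>\kappa$ such that (5) still holds with $\theta$ in place of $\kappa$. From now on,

$$\beta=1-\alpha-1/\ell,\qquad\rho=\alpha/\beta,\qquad s=\theta^2\rho\in(0,1).$$

We use the scales

$$n\sim N^{0.6},\quad K=\lceil N^{0.1}\rceil,\quad G=N^{0.22},\quad\Lambda=N^{0.045},\quad\delta=N^{-0.01},\quad\lambda=N^{-0.001},$$

where $n$ is a multiple of $2\ell$.

An event is *overwhelming* if its complement has probability smaller than every power of $1/N$. We write $U\prec N^x$, or $U=O_\prec(N^x)$, if $|U|\le N^{x+x'}$ is overwhelming for each $x'>0$. Such bounds are uniform in all indices. The constants $c,C>0$ do not depend on $N$.

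### 3.1 Cells and populations

A *channel* is a pair $\gamma=(j,k)$ with $1\le j\le10$ and $1\le k\le K$. Give each pattern a different word $(k_1,\dots,k_{10})\in\{1,\dots,K\}^{10}$. Its *address* is the set of ten channels $\mathcal C(\mu)=\{(j,k_j)\}$. A channel belongs to at most $K^9$ addresses.

A *population* is a set of $n$ neurons. We divide the neurons into two classes.

- The *sensors* $\mathcal S$ consist of a population $W$, a population $D_\gamma$ for each channel, and between $2$ and $5\ell+1$ spare neurons.
- The *ordinary* neurons $\mathcal O$ consist of five *flag* populations $F_1,\dots,F_4,E$, five *data* populations $Y^1_\gamma,\dots,Y^5_\gamma$ for each channel, and the remaining *bulk*.

The bulk contains all but $O(N^{0.7})$ neurons. The number of spare neurons is chosen so that $5\ell$ divides $|\mathcal O|$. Split the bulk and each ordinary population into *cells* of $\ell$ neurons. Since $\alpha<1/\ell$, we can select $P+1$ cells of the bulk as *keys*, numbered $0,\dots,P$.

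Fix signs $\chi_i$ that sum to zero on every cell and every population. The *signal* of a population $U$, denoted by the same letter, is

$$U(\sigma)=\frac1n\sum_{i\in U}\chi_i\sigma_i .$$

A vector is *flat* if it is constant on each cell. A flat population has signal $0$. A population is *on* if it equals $\pm\chi$, in which case its signal is $\pm1$.

We classify a state by its ordinary part $\sigma_{\mathcal O}$. The state is

- *digital* if the bulk is flat and every ordinary population is flat or on;
- *flagged* if it is digital and some flag is on;
- *blank* if $\sigma_{\mathcal O}$ is flat;
- *memory-like* if $\sigma_{\mathcal O}$ differs from a memory by a flat vector.

Flagged, blank and memory-like states are *regular*. All other states are *irregular*.

Let $\mathcal D\subset\mathbb R^{\mathcal O}$ be spanned by the flat vectors and the restrictions of $\chi$ to the ordinary populations. Let $X$ be the matrix with columns $\xi^\mu_{\mathcal O}$, and put $\mathcal L=\mathcal D+\operatorname{range}X$.

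**Lemma 4** (Appendix B). *With overwhelming probability, every state with $\sigma_{\mathcal O}\in\mathcal L$ is digital or memory-like, and no memory is flat on an ordinary population.*

### 3.2 The background

The background supplies the margin and the asymmetry, and it ignores flat vectors. Let $V$ be the orthogonal projector on $\mathbb R^{\mathcal O}$ that subtracts cell means. For a cell $I$, let $X_I$ be the corresponding rows of $X$ and $V_I$ the corresponding block of $V$. Set

$$\Sigma=X^TVX,\qquad \Sigma_I=\Sigma-X_I^TV_IX_I .$$

Define a pseudo-inverse matrix $M$ by the blocks

$$M_{II}=0,\qquad M_{II'}=X_I\Sigma_I^{-1}X_{I'}^TV_{I'}\quad(I'\ne I).$$

Then $MX=X$, and $M$ annihilates flat vectors.

Let $Q$ project orthogonally onto the complement of the flat vectors and the columns of $X$. Let $Z$ be an independent standard Gaussian matrix. By (5), for large $N$ there are real $g_1,g_2$ with

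$$g_1^2+g_2^2=1-s-2\delta^2,\qquad 2g_1g_2=\eta-(1-1/\ell)s-\delta^2 .$$

We put

$$\Omega=\frac{Q(g_1Z+g_2Z^T)Q}{\beta\sqrt N},\qquad J^{\rm b}=\theta M+\Omega .$$

Thus $J^{\rm b}X=\theta X$, and $J^{\rm b}$ annihilates flat vectors.

We also need the readout $A=(X^T\tilde VX)^{-1}X^T\tilde V$, where $\tilde V$ projects onto $\mathcal D^\perp$. It satisfies $A\xi^\mu_{\mathcal O}=e_\mu$, it vanishes on $\mathcal D$, and its rows lie in $\mathcal L$.

**Lemma 5** (Appendix A). *With overwhelming probability these matrices are defined, $\|J^{\rm b}\|\le C$ and $\|A\|\le CN^{-1/2}$. The entries of $M$ and $\Omega$ are $\prec N^{-1/2}$. Up to errors $O_\prec(N^{-0.3})$,*

$$(J^{\rm b}J^{{\rm b}T})_{ii}=1-2\delta^2,\qquad (J^{\rm b}J^{\rm b})_{ii}=\eta-\delta^2,\qquad Q_{ii}=\beta,\qquad \operatorname{tr}AA^T=\rho .$$

### 3.3 The circuit

Define the linear functions

$$\phi=F_1+3F_2+9F_3+27F_4+1000E,\qquad R=\phi+\lambda W .$$

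Each ordinary neuron has a *drive* $d_i=\chi_ip+q$, given by the following table. In version I we take $(\omega,\omega')=(\frac12,0)$, and in version II we take $(\omega,\omega')=(100,10^4)$.

| Location of $i$ | $p$ | $q$ |
|---|---|---|
| $F_1$ | $\omega W$ | $R$ |
| $F_{r+1}$ | $100F_r$ | $R$ |
| $E$ | $100F_4$ | $R+\omega'W$ |
| $Y^1_\gamma$ | $D_\gamma/2$ | $R$ |
| $Y^{r+1}_\gamma$ | $100Y^r_\gamma$ | $R$ |
| key $\mu\ge1$ | $0$ | $R+10^4\big(2\sum_{\gamma\in\mathcal C(\mu)}Y^5_\gamma-19\sum_kY^5_{(1,k)}\big)$ |
| rest of the bulk | $0$ | $R-19\cdot10^4\sum_kY^5_{(1,k)}$ |

A population whose neurons take the signs of their drives turns on if $|p|>|q|$ and becomes flat if $|p|<|q|$.

Let $\Gamma$ be the deterministic matrix with $(\Gamma\sigma)_i=Gd_i(\sigma)$. Its entries are $O(G/n)=O(N^{-0.38})$. Its rows have Euclidean norm $O(G\sqrt{K/n})=O(N^{-0.03})$.

To turn keys into memories, define for every neuron $i$

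$$k_i(\sigma)=\xi^1_i\,\sigma_{[0]}+\sum_{\mu=1}^P3^\mu\xi_i^\mu\,\frac{\sigma_{[\mu]}-\sigma_{[0]}}2 ,$$

where $\sigma_{[\mu]}$ is the mean of $\sigma$ over the neurons of key $\mu$ other than $i$. In a blank state the last nonzero term dominates, so the signs of the $k_i$ form a memory $\zeta(\sigma)$. If key $\mu\ge1$ is positive and all other keys are negative, then $\zeta(\sigma)=\xi^\mu$.

Finally, let $\psi$ be the sum of all data signals weighted by distinct powers of $3$. Among digital states, $\phi\neq0$ exactly when a flag is on, and $\psi\ne0$ exactly when a data population is on.

### 3.4 The sensors and the synaptic matrix

Let $z$ be a uniformly random unit vector in $\mathcal L^\perp$. Then $z_i\prec N^{-1/2}$. Almost surely, $z\cdot\sigma_{\mathcal O}\neq0$ for every state with $\sigma_{\mathcal O}\notin\mathcal L$.

On each $D_\gamma$, choose signs $\chi'$ that sum to zero and are orthogonal to $\chi$. Define numbers $r_w$ for $w\in\mathcal S$ as follows.

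- On $W$, $r_w=\chi_w\sqrt{1-s}$ in version I and $r_w=\chi_w$ in version II.
- On $D_\gamma$, $r_w=\chi'_w\sqrt{1-s}$.
- If there are $b$ spare neurons, one has $r_w=-\sqrt{1-s}/(b-1)$ and the others have $r_w=\sqrt{1-s}$.

Then $\sum_w1/r_w=0$. Next define row vectors $H_w$ by

$$H_{w\mu}=\xi_w^\mu+\Lambda\,\frac{\xi^\mu_w+\chi_w}{2}\,\mathbf 1\{w\in D_\gamma\text{ for some }\gamma\in\mathcal C(\mu)\}.$$

Note that $\xi^\mu_wH_{w\mu}\ge1$.

Let $\epsilon>0$ be a small parameter. In version II set $\theta_w=\epsilon$ on $W$. In all other cases define $\theta_w>0$ by $\theta_w^2\|H_wA\|^2=1-r_w^2$. The $\Lambda$ term of $H_wA$ has norm $O(\Lambda\sqrt{K^9/N})=O(N^{-0.005})$. By Lemma 5 and the Hanson–Wright inequality [21], in these other cases

$$\theta_w=\theta+O_\prec(N^{-0.005})\ \text{ on populations},\qquad \theta-o(1)\le\theta_w\le C\ \text{ on spare neurons}.\tag{6}$$

The matrix $J$ is defined, for $w\in\mathcal S$ and $i\in\mathcal O$, by

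$$(J\sigma)_w=\hat r_w\,z\cdot\sigma_{\mathcal O}+\theta_wH_wA\sigma_{\mathcal O}+\epsilon^2\phi+\epsilon^3\chi_w\psi+\epsilon^4k_w,\tag{7}$$

$$(J\sigma)_i=\big[(J^{\rm b}+\Theta-\Xi)\sigma_{\mathcal O}\big]_i+Gd_i+z_i\sum_{w\in\mathcal S}\tau_w\sigma_w+\epsilon k_i .\tag{8}$$

Here $\Xi$ consists of the diagonal cell blocks of $\Omega+\Gamma$. It annihilates flat vectors and ensures $J_{ii}=0$. It remains to choose $\hat r_w$, $\tau_w$, $\epsilon$ and $\Theta$.

All terms of (7) after the first are represented by vectors in $\mathcal L$, which are orthogonal to $z$. Hence some $\hat r_w=r_w+O(\epsilon^2)$ gives row $w$ unit norm. Constants in $O(\epsilon^2)$ may depend on $N$ and on the disorder.

The asymmetry of row $w$ is $\hat r_w\tau_w+\sum_iJ_{wi}\Gamma_{iw}$. Column $w$ of $\Gamma$ lies in $\mathcal D$, so the last sum is $O(\epsilon^2)$. Hence some $\tau_w=\eta/r_w+O(\epsilon^2)$ makes (3) exact at $w$.

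There are finitely many states. We can therefore take $\epsilon$ so small that the lowest nonvanishing order in $\epsilon$ determines the sign of (7) in every state, and of (8) in every blank state. We also require all terms involving $\epsilon$ to change $J$ by at most $N^{-10}$ in norm. This choice does not depend on $\Theta$, which will vanish on blank states.

**Lemma 6** (Appendix C). *With overwhelming probability there is a matrix $\Theta$ for which (3) holds at every neuron. It annihilates flat vectors and has at most $3\ell$ nonzero entries in each row and column, each $O(\delta)$.*

In every state, the term $z_i\sum_w\tau_w\sigma_w$ is $\prec N^{0.2}$. If $\sigma$ is a memory or a cue, its coordinates are independent uniform signs, so Hoeffding's inequality gives

$$\text{every signal}\prec n^{-1/2},\qquad Gd_i\prec N^{-0.03},\qquad z_i\sum_w\tau_w\sigma_w\prec N^{-0.15}.\tag{9}$$

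The bound on $Gd_i$ holds separately for the contributions of $\mathcal O$ and $\mathcal S$.

It follows that $(J\xi^\mu)_i=\theta\xi_i^\mu+o(1)$ on $\mathcal O$, while $\xi_w^\mu(J\xi^\mu)_w\ge\theta_w-O(\epsilon^2)$ on $\mathcal S$. With (6), this proves the assertions about (3) and (4) in both theorems.

## 4 Dynamics

We work on the overwhelming event on which the preceding estimates hold.

### 4.1 One step

The sensors are *at rest* if they all have the same value. Then $W=D_\gamma=0$ and $\sum_w\tau_w\sigma_w=O(\epsilon^2)$. An ordinary neuron is *decided* if $|d_i|\ge N^{-0.003}$.

**Lemma 7.** *Let $\sigma'$ follow $\sigma$.*

*(a) At most $CN^{0.566}$ decided neurons have $\sigma_i'\ne\operatorname{sgn}d_i$. There is none if the bulk of $\sigma$ can be made flat by changing at most $N^{0.6}$ neurons.*

*(b) If $\sigma$ is flagged, the sensors of $\sigma'$ are at rest. If $\sigma$ is blank or memory-like, they agree with a memory.*

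*(c) If $\sigma$ is blank with sensors at rest, then $\sigma'=\zeta(\sigma)$. If $\sigma$ is memory-like and its sensors are at rest or agree with a memory, then $\sigma'$ is a memory.*

*(d) In version II, if $\sigma$ is irregular then $W(\sigma')=\pm1$.*

*(e) If $\sigma$ is blank, then $\sigma'$ is not blank.*

*Proof.* (a) A decided neuron has $|Gd_i|\ge N^{0.217}$. Apart from $J^{\rm b}\sigma_{\mathcal O}$, the other terms of (8) are $\prec N^{0.2}$. A failure therefore requires $|(J^{\rm b}\sigma_{\mathcal O})_i|\ge\frac12N^{0.217}$. Since $\|J^{\rm b}\sigma_{\mathcal O}\|^2\le CN$, the count follows.

Under the further hypothesis, $\sigma_{\mathcal O}$ differs from a flat state in $O(N^{0.7})$ places. The entry bound of Lemma 5 then gives $(J^{\rm b}\sigma_{\mathcal O})_i\prec N^{0.2}$ for all $i$.

(b) In a flagged state, the leading term of (7) is $\epsilon^2\phi$, which does not depend on $w$. In a blank state it is $\epsilon^4k_w$. In a memory-like state it is $\pm\theta_wH_{w\mu}$.

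(c) The field (8) is $\epsilon k_i+O(\epsilon^2)$ in the first case. In the second case it is $\pm\theta\xi^\mu_i+o(1)$, by (9). The leading terms found in (b) give the same memory on the sensors.

(d) If $\sigma_{\mathcal O}\notin\mathcal L$, the leading term on $W$ is $\chi_w\,z\cdot\sigma_{\mathcal O}$. Otherwise, by Lemma 4, $\sigma$ is digital with no flag on and some data population on. The leading term is then $\epsilon^3\chi_w\psi$.

(e) On $F_1$ the field is $f+\epsilon k+O(\epsilon^2)$, where

$$f_i=GW(\sigma)(\omega\chi_i+\lambda)+\upsilon z_i$$

for a scalar $\upsilon$. Suppose $\sigma'$ is flat on $F_1$. Since $z\perp\mathcal D$,

$$Gn\omega|W(\sigma)|=\Big|\sum_{F_1}\chi_if_i\Big|\le\sum_{F_1}|f_i|=\sum_{F_1}\sigma_i'f_i\le Gn\lambda|W(\sigma)| .$$

As $\lambda<\omega$, this forces $f=0$. Then $\sigma'=\zeta(\sigma)$ on $F_1$, which is not flat by Lemma 4. ∎

The failures allowed in (a) change the signals by $O(N^{-0.034})$ in total. By (b), (d) and (9), in version II at each time $t\ge1$ either $W=\pm1$ or $W\prec n^{-1/2}$. In the second case we say that $W$ is *off*.

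Call a state *running* if $|E|\le N^{-0.03}$, each $F_r$ is within $N^{-0.03}$ of a value in $\{0,\pm1\}$, and one of these values is nonzero. In a running state $0.9\le|R|\le41$.

Suppose the state is running at a time $t\ge1$. The table shows that all neurons of the flags and of the $Y^1_\gamma$ are decided. Up to the failures in (a), the new signals are

$$F_{r+1}\leftarrow F_r,\qquad Y^1_\gamma\leftarrow0,\qquad (F_1,E)\leftarrow\begin{cases}(W,0)&\text{in version II with }W=\pm1,\\(0,F_4)&\text{otherwise,}\end{cases}\tag{10}$$

where the old signals are rounded to $\{0,\pm1\}$. If $Y^r_\gamma$ is within $o(1)$ of $\{0,\pm1\}$, the next data population is also decided, and

$$Y^{r+1}_\gamma\leftarrow Y^r_\gamma.\tag{11}$$

If the distances of the $Y^5_\gamma$ from $\{0,\pm1\}$ sum to $o(1)$, the bulk is decided as well, and its drive is flat.

**Lemma 8.** *Let $\sigma(t)$ be flagged, with $t\ge1$. If $E=0$, then $\sigma(t+1)$ is flagged and obeys (10)–(11) exactly. If $E\ne0$, then $\sigma(t+1)$ is blank with sensors at rest. In either case $\sigma(t+7)$ is a memory.*

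*Proof.* If $E=0$, all ordinary neurons are decided, and none fails by Lemma 7(a). Rule (10) leaves a flag on.

If $E\ne0$, then $|q|\ge900$ and $|p|\le100$ everywhere, so the next state is blank.

In both cases the sensors are at rest at time $t+1$, and they stay so as long as the preceding state is flagged. By (10), $E$ is on by time $t+5$. Lemma 7(c) gives a memory two steps later. ∎

### 4.2 Retrieval from a cue

Only the first step uses the randomness of the cue.

**Lemma 9** (Appendix D). *Let $\sigma(0)$ be a cue for $\xi^\mu$ with $m\in[N^{-1/25},m_0]$, and put $u=z\cdot\sigma_{\mathcal O}(0)$. With overwhelming probability over the network and the cue, at time $1$:*

- *$|W|\ge c\min(1,|u|)-N^{-0.004}$;*
- *$D_\gamma\ge c$ for $\gamma\in\mathcal C(\mu)$;*
- *every other signal has modulus at most $N^{-0.004}$.*

*Proof of maximal basins in both versions.* Apply Markov's inequality and a union bound over $\mu$ and over a grid of values of $m$ with spacing $N^{-2}$. Cues with overlaps this close are within $1/N$ in total variation. So with probability tending to one, the network has the following property: for all $\mu$ and $m$, the conclusions of Lemma 9 fail with conditional probability at most $2/N$.

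Also $u=z\cdot(\sigma_{\mathcal O}(0)-m\xi^\mu_{\mathcal O})$ is a sum of independent centered terms, with total variance $1-m^2$. By the Berry–Esseen theorem, $|u|\ge N^{-0.001}$ except with probability $O(N^{-0.001})$.

Assume that neither exception occurs. At time $1$ we have $cN^{-0.002}\le|R|\le2N^{-0.001}$, and every ordinary population is decided. The drives turn on $F_1$, turn on the ten populations $Y^1_\gamma$ with $\gamma\in\mathcal C(\mu)$ with positive sign, and flatten the others.

Thus $\sigma(2)$ is running, with total error $O(N^{-0.034})$ in the ordinary signals. All ordinary neurons are decided at time $2$, and likewise at time $3$. By Lemma 7(a), the bulk of $\sigma(3)$ is within $CN^{0.566}$ neurons of being flat, so $\sigma(4)$ is exactly flagged. In this state $F_3$ is on, $F_4=E=0$, and the only nonzero data signals are $Y^3_\gamma=1$ for $\gamma\in\mathcal C(\mu)$.

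The sensors are at rest at time $5$. By Lemma 8, at time $6$ the flag $E$ is on and the address has reached $Y^5$. The bracket in the table equals $1$ for key $\mu$. The corresponding coefficient of $10^4$ is at most $-1$ for every other key. Hence $\sigma(7)$ is blank with sensors at rest, and $\mu$ is its only positive key. Lemma 7(c) gives $\sigma(8)=\xi^\mu$. ∎

This completes the proof of Theorem 1.

### 4.3 Arbitrary initial states

*Proof of Theorem 2.* We use version II. By Lemma 8, it suffices to show that one of $\sigma(1),\dots,\sigma(15)$ is flagged or a memory. Suppose that none is.

*Step 1: $W$ is on at some time $t\in\{1,2,3\}$.* Otherwise $\sigma(0),\sigma(1),\sigma(2)$ are regular by Lemma 7(d). By (b), the sensors at times $1$ and $2$ are at rest or agree with a memory. By (c), neither $\sigma(1)$ nor $\sigma(2)$ is memory-like. So both are blank, contradicting (e).

*Step 2: at some time $t_0\le8$ the state is running, and either $W$ is on or $F_4=o(1)$.*

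Suppose first that $\sigma(t),\dots,\sigma(t+4)$ are irregular. Then $W$ is on at times $t,\dots,t+5$. Whatever the other signals are, the term $10^4W$ dominates the drive of $E$. So $E=O(N^{-0.034})$ and $|R|\le41$ at times $t+1,\dots,t+5$. An input $p$ of modulus close to $100$ now dominates $q$. Up to the failures in Lemma 7(a), $F_r$ is therefore on at times $t+1+r,\dots,t+5$. Take $t_0=t+5$.

Otherwise, let $t'\in[t,t+4]$ be the first time with a regular state. Then $W$ is on at time $t'$. The state is blank or memory-like, so all flag signals are $\prec n^{-1/2}$ and $|R|=(1+o(1))\lambda$. The drives turn on $F_1$ and flatten the other flags. Take $t_0=t'+1$.

*Step 3: the state becomes flagged.* The property in Step 2 persists. Indeed, (10) shows that the next state is running. A running state is neither blank nor memory-like, and by assumption it is not flagged. It is thus irregular, so $W$ is on at the next time.

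By (10) and (11), the populations $Y^r_\gamma$ are flat from time $t_0+r$ onward, up to the failures in Lemma 7(a). All ordinary neurons are therefore decided at times $t_0+5$ and $t_0+6$. The bulk of $\sigma(t_0+6)$ is within $CN^{0.566}$ neurons of being flat, so no failure occurs in the next step. Hence $\sigma(t_0+7)$ is flagged. Since $t_0+7\le15$, this is a contradiction. ∎

## 5 Discussion

The CSP capacity bounds the retrieval capacity from above, as observed in [8]. Corollary 3 shows that the bound is attained to first order as $\kappa\to\infty$ at fixed $\eta$, and as $\eta\to-1$ at fixed $\kappa>0$. This remains true when retrieval from random cues of vanishing overlap is required. At zero margin and $\alpha<1/2$, any fixed departure from exact symmetry or antisymmetry allows all spurious attractors to be removed.

All but $O(N^{0.7})$ rows of $J$ are within $o(1)$ in Euclidean norm of the background. The circuit that governs retrieval is therefore invisible to the macroscopic overlaps and to the limiting distribution of gaps, the quantities computed in [7, 8].

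The theorems assert existence and say nothing about typical solutions. They use synchronous noiseless updates, exact cancellations, and weights on exponentially separated scales. Correct retrieval is proved for random cues only. After adversarial errors, Theorem 2 guarantees that some memory is reached, which need not be the nearest one. We have not optimized the exponents.

Three questions remain open here. The first is whether the load $1/2$ can be raised to the CSP capacity at zero margin. The second is whether global convergence is compatible with a fixed positive margin at every neuron. The third is whether similar solutions exist on diluted graphs.

## Appendix A. Estimates for the background

We prove Lemma 5 using two standard results.

- If $v$ has independent, centered, uniformly subgaussian coordinates, then $v^TBv-\mathbb E\,v^TBv\prec\|B\|_F$ [21].
- An $N'\times P$ matrix with i.i.d. centered, nondegenerate subgaussian entries and $N'\ge(1+c)P$ has all singular values in $[c'\sqrt{N'},C\sqrt{N'}]$, except with exponentially small probability [22].

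Split the cells of the bulk into pairs $(i,j)$. Let $\mathsf Y$ have the rows $(\xi_i-\xi_j)/2$, where $\xi_i=(\xi_i^\mu)_\mu$. Its entries are i.i.d., and it has $(\frac12-o(1))N$ rows. Since $\alpha<1/2$, the second result applies, even after removing one cell.

The vectors $(e_i-e_j)/\sqrt2$ are orthonormal and lie in $\mathcal D^\perp$. Hence $\Sigma$, every $\Sigma_I$ and $X^T\tilde VX$ are at least $cN\,\mathrm{Id}$. This gives the bound on $A$. The matrices $\Sigma_I$ and $X^T\tilde VX$ differ from $\Sigma$ by ranks $O(1)$ and $O(K)$. So, with $\hat\rho=\operatorname{tr}\Sigma^{-1}$,

$$\operatorname{tr}\Sigma_I^{-1}=\hat\rho+O(1/N),\qquad \operatorname{tr}AA^T=\hat\rho+O(K/N).$$

Since $X_I$ is independent of the other cells, the entries of $M$ are $\prec N^{-1/2}$, and

$$T_I:=X_I\Sigma_I^{-1}X_I^T=\hat\rho\,\mathrm{Id}+O_\prec(N^{-1/2}).$$

Let $M_0=X\Sigma^{-1}X^TV$. It has bounded norm and trace $P$, and $M_0^2=M_0$. Let $\Delta$ be its block diagonal part. The resolvent identity gives $X_I\Sigma^{-1}=(\mathrm{Id}+T_IV_I)^{-1}X_I\Sigma_I^{-1}$. Therefore

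$$\mathrm{Id}-\Delta_I=(\mathrm{Id}+T_IV_I)^{-1},\qquad M=(\mathrm{Id}-\Delta)^{-1}(M_0-\Delta).$$

In particular $\|M\|\le C$ and $\Delta=\frac{\hat\rho}{1+\hat\rho}V+O_\prec(N^{-1/2})$ in norm. Taking traces and using $|\mathcal O|=N-O(N^{0.7})$ gives $\hat\rho=\rho+O_\prec(N^{-0.3})$.

Approximate equalities below hold up to $O_\prec(N^{-0.3})$. From $Q=V-VM_0$ we obtain $Q_{ii}\approx\beta$. From $(MM^T)_{II}=T_I$ we obtain $(MM^T)_{ii}\approx\rho$.

The diagonal blocks of $(M_0-\Delta)^2$ are $\Delta_I-\Delta_I^2$. Moreover $(M_0-\Delta)V=M_0-\Delta$ and $(\mathrm{Id}-\Delta)^{-1}\approx\mathrm{Id}+\rho V$. Hence

$$(M^2)_{II}\approx(1+\rho)(\mathrm{Id}+\rho V_I)(\Delta_I-\Delta_I^2)\approx\rho V_I ,$$

so $(M^2)_{ii}\approx(1-1/\ell)\rho$.

Given $X$, the matrix $\Omega$ is Gaussian, with entries of variance $O(1/N)$. Its norm is bounded with overwhelming probability, and

$$\mathbb E\,\Omega\Omega^T=\frac{(g_1^2+g_2^2)\operatorname{tr}Q+2g_1g_2}{\beta^2N}\,Q,\qquad \mathbb E\,\Omega^2=\frac{2g_1g_2\operatorname{tr}Q+g_1^2+g_2^2}{\beta^2N}\,Q .$$

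The diagonal entries of $\Omega\Omega^T$ and $\Omega^2$ are quadratic forms in $Z$ of rank $O(N)$ and norm $O(1/N)$. Their fluctuations are thus $\prec N^{-1/2}$. The diagonal entries of $M\Omega^T$, $M\Omega$ and $\Omega M$ are centered Gaussians of variance $O(1/N)$. The choice of $g_1,g_2$ now gives the stated values. ∎

## Appendix B. Binary vectors in $\mathcal L$

We prove Lemma 4 by Odlyzko's counting argument [23]. Write $\sigma_{\mathcal O}=Xa+d$ with $d\in\mathcal D$. Let $\mathsf Y$ be the matrix of Appendix A, with $N'$ rows. Since $d$ is flat on the bulk, $\mathsf Ya\in\{0,\pm1\}^{N'}$. We may assume that $\mathsf Y$ has full column rank.

Fix $a$ with $k\ge2$ nonzero coordinates. For a random row $y$,

$$\mathbb P\big(y\cdot a\in\{0,\pm1\}\big)\le p_k:=\min\big(15/16,\;C/\sqrt k\big).$$

For the first bound, note that the sum of two terms with nonzero coefficients takes at least five values, each with probability at least $1/16$. The second is the Littlewood–Offord–Erdős bound [24]: a sum of $k$ nonzero numbers with independent uniform signs takes any given value with probability $O(k^{-1/2})$.

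A solution $a$ with support of size $k$ is determined by its support, by $k$ rows forming an invertible minor, and by its values on those rows. The other rows are independent of these data. So the probability of a solution with $k\ge2$ is at most

$$\sum_{k=2}^P\binom Pk\binom{N'}k3^kp_k^{N'-k}.$$

We have $N'-k\ge cN$. The terms with $k\le\sqrt N$ are at most $N^{3\sqrt N}(15/16)^{cN}$, and the others are at most $12^N(CN^{-1/4})^{cN}$. Thus, with overwhelming probability, $a\in\{0,\pm e_1,\dots,\pm e_P\}$.

On an ordinary population, $d$ is a flat vector plus $x\chi$ for a scalar $x$. If $a=0$, binary values force the population to be flat or on, so $\sigma$ is digital.

Suppose $a=\pm e_\mu$. Consider pairs in the cells of this population with $\chi_i=1$ and $\chi_j=-1$. For each such pair,

$$\frac{\sigma_i-\sigma_j}2=x\pm\frac{\xi_i^\mu-\xi^\mu_j}2\in[-1,1].$$

With overwhelming probability, the last fraction takes both values $\pm1$, for every pattern and population. Hence $x=0$ and $\sigma$ is memory-like. On the same event no memory is flat on a population. ∎

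## Appendix C. Exact normalization and asymmetry

We prove Lemma 6. Let $J^0$ be the matrix with $\Theta=0$. We first claim that, for $i\in\mathcal O$,

$$(J^0J^{0T})_{ii}=1-2\delta^2+O_\prec(N^{-0.03}),\qquad (J^0J^0)_{ii}=\eta-\delta^2+O_\prec(N^{-0.03}).\tag{12}$$

The first estimate holds because row $i$ of $J^0-J^{\rm b}$ has norm $\prec N^{-0.03}$. In the second, the terms containing $\Xi$ or $\epsilon$ are negligible. The others are bounded as follows.

- The row bound on $\Gamma$ gives $(\Gamma J^{\rm b})_{ii}=O(N^{-0.03})$.
- A column of $\Gamma$ is a flat vector plus a vector of norm $O(G/\sqrt n)$. So $(J^{\rm b}\Gamma)_{ii}=O(N^{-0.08})$.
- We have $\sum_{j\in\mathcal O}|\Gamma_{ij}\Gamma_{ji}|=O(GK\cdot G/n)=O(N^{-0.06})$.
- Reversing a column of $X$ reverses the corresponding row of $A$. These rows thus carry independent uniform signs, independent of $H_w$. Hoeffding's inequality gives $J_{wi}\prec\Lambda N^{-1/2}$. Since $\sum_{w\in\mathcal S}|J_{iw}|\prec N^{0.22}$, the sensors contribute $O_\prec(N^{-0.2})$.

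This proves (12).

Divide the cells into groups of five. In each group, let $\mathsf C$ be the cyclic shift of the cells, and let $\mathsf V=V_I/\sqrt{1-1/\ell}$. Put

$$\mathsf K=2^{-1/2}(\mathsf C+\mathsf C^{-1})\otimes\mathsf V,\qquad \mathsf K'=\mathsf C^2\otimes\mathsf V,\qquad\Theta=\delta\big(\operatorname{diag}(x)\mathsf K+\operatorname{diag}(y)\mathsf K'\big),$$

with $x,y\in\mathbb R^{5\ell}$. The matrices $\mathsf K,\mathsf K',\mathsf K'^T$ have disjoint supports, so

$$(\Theta\Theta^T)_{ii}=\delta^2(x_i^2+y_i^2),\qquad(\Theta^2)_{ii}=\delta^2x_i(\mathsf Px)_i,\qquad\text{where }\mathsf P_{ij}=\mathsf K_{ij}^2.$$

The entries of $J^0$ on $\mathcal O\times\mathcal O$ are $\prec N^{-0.38}$, and $\delta^2=N^{-0.02}$. By (12), the constraints in one group become

$$x_i(\mathsf Px)_i=1+o(1),\qquad x_i^2+y_i^2=2+o(1).$$

The errors are affine functions of that group's variables, with coefficients tending to zero uniformly.

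Without the errors, $x=y=\mathbf 1$ is a solution. The Jacobian there is block triangular, with diagonal blocks $\mathrm{Id}+\mathsf P$ and $2\,\mathrm{Id}$. The matrix $\mathsf P$ is the tensor product of $(\mathsf C+\mathsf C^{-1})/2$ with a positive semidefinite stochastic matrix. Its eigenvalues are therefore at least $\cos(4\pi/5)>-1$. The implicit function theorem, in the fixed dimension $10\ell$, gives an exact solution near $(\mathbf 1,\mathbf 1)$ in every group. The constraints at the sensors do not involve $\Theta$. ∎

## Appendix D. The first step from a cue

We prove Lemma 9. Write $\sigma_{\mathcal O}(0)=m\xi_{\mathcal O}^\mu+\nu$. Given the patterns, $\nu$ has independent, bounded, centered coordinates of variance $1-m^2\ge c$. Lemma 5 and the Hoeffding and Hanson–Wright inequalities give, with overwhelming probability,

$$\|Q\nu\|^2\ge cN,\qquad\|Q\nu\|_\infty\prec1,\qquad c\le\|A\nu\|\le C,\qquad\|A\nu\|_\infty\prec N^{-1/2}.\tag{13}$$

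**Ordinary populations.** By (9) and Lemma 6, the field differs from $h=J^{\rm b}\sigma_{\mathcal O}(0)$ by $O_\prec(N^{-0.01})$. The law of $h$ is invariant under independent permutations within the cells. Since $\chi$ sums to zero on each cell, Hoeffding's inequality gives

$$\frac1n\sum_{i\in U}\chi_i\operatorname{sgn}h_i\prec n^{-1/2}.$$

Given the patterns and the cue, $h$ is Gaussian with covariance

$$\frac{(g_1^2+g_2^2)\|Q\nu\|^2Q+2g_1g_2(Q\nu)(Q\nu)^T}{\beta^2N}.$$

By (13), this matrix has bounded norm and diagonal entries at least $c$. Bound the indicator of $|h_i|\le N^{-0.009}$ by an $N^{0.009}$-Lipschitz function with twice the support. Its average over $U$ has mean $O(N^{-0.009})$. By Gaussian concentration, its fluctuations are $\prec N^{0.009}n^{-1/2}$.

So only a fraction $O(N^{-0.009})$ of the neurons of $U$ can differ from $\operatorname{sgn}h_i$. The signal of $U$ is therefore $O(N^{-0.009})$.

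**Sensors.** Put $a=A\sigma_{\mathcal O}(0)=me_\mu+A\nu$. Call $w$ *excited* if it belongs to $D_\gamma$ for some $\gamma\in\mathcal C(\mu)$ and $\xi^\mu_w=\chi_w$.

The $\Lambda$ term of $H_wA$ has norm $O(N^{-0.005})$, so its product with $\nu$ is $\prec N^{-0.005}$. By (6), on each $D_\gamma$, and on $W$ in version I, the field is

$$r_wu+\theta\,\xi_w\cdot a+\theta_w\Lambda m\chi_w\mathbf 1\{w\text{ excited}\}+O_\prec(N^{-0.005}).$$

The first two terms are $\prec1$, while $\Lambda m\ge N^{0.005}$. Every excited sensor therefore takes the value $\chi_w$.

Condition on $X$, $z$ and $\nu$. The rows $\xi_w$ remain independent and uniform. By (13) and the Berry–Esseen theorem, given $\xi^\mu_w$, the distribution function of $\xi_w\cdot a$ is within $O_\prec(N^{-1/2})$ of that of a Gaussian with mean $m\xi_w^\mu$ and variance in $[c,C]$.

Hoeffding's inequality then shows that each signal is within $O_\prec(N^{-0.005})$ of its conditional mean computed without the error term in the field. Put $\pi(x)=\mathbb E\operatorname{sgn}(x+\theta\,\xi_w\cdot a)$, with $\operatorname{sgn}0=0$ in this formula. The function $\pi$ is odd, and $|\pi(x)|\ge c\min(1,|x|)-O_\prec(N^{-1/2})$. There are three cases.

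- On $W$ in version I, the mean is $\pi(\sqrt{1-s}\,u)$. In version II, $|W|=1$ whenever $u\ne0$.
- On $D_\gamma$ with $\gamma\notin\mathcal C(\mu)$, the mean is $\pi(\sqrt{1-s}\,u)\,n^{-1}\sum_w\chi_w\chi'_w=0$.
- On $D_\gamma$ with $\gamma\in\mathcal C(\mu)$, each sensor is excited with probability $1/2$. At least half of the sensors have $\chi_wr_wu\ge0$. When not excited, each of these still takes the value $\chi_w$ with probability at least $c$. The mean is thus at least a positive constant.

These bounds prove Lemma 9. ∎
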